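# Multiplier-free complexity of Augmented Lagrangian methods with nonmonotone penalty parameters for convex and linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin and Martínez proposed to decrease the penalty parameter of an Augmented Lagrangian method when the iterate is nearly feasible but the subproblem cannot be solved accurately. We show that, for convex problems, a decision of this kind improves the worst-case complexity. For smooth convex problems with a compact lower-level set, a method that first doubles and then halves the penalty parameter finds an $\varepsilon$-KKT point, or proves infeasibility, with $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ gradient evaluations and projections. No constraint qualification is assumed, and Lagrange multipliers need not exist. Repeating the cycle solves a feasible linear program with constraints $Ax=b$ and finite bounds using $O(\kappa\log^{5/2}(1/\varepsilon))$ matrix-vector products. Here $\kappa$ is $\|A\|$ times the largest norm of a basis inverse, and the remaining data enter only through logarithms. Up to logarithmic factors, both bounds match known dimension-free lower bounds for the deterministic solution of linear systems. Finally, if the usual multiplier update is employed and each subproblem is charged its worst-case cost, nondecreasing penalty parameters have a worst-case cost of order at least $\varepsilon^{-5/4}$.

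**Key words:** Convex programming, Linear programming, Augmented Lagrangian methods, Penalty parameters, Complexity.

**AMS Subject Classification:** 90C25, 90C05, 90C60, 65K05.

## 1 Introduction

We deal with the convex problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega. \tag{1}$$

The set $\Omega\subset\mathbb R^n$ is nonempty, convex and compact, with diameter at most $D>0$. The map $h:\mathbb R^n\to\mathbb R^m$ is affine, and $f,g_1,\dots,g_p$ are convex and continuously differentiable. We write $c=(h,g)$ and $\Lambda=\mathbb R^m\times\mathbb R^p_+$. The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and the Powell-Hestenes-Rockafellar augmented Lagrangian is

$$L_\rho(x,\bar\lambda)=f(x)+\frac\rho2\left\|P_\Lambda\big(c(x)+\bar\lambda/\rho\big)\right\|^2. \tag{2}$$

Given $\bar\lambda^k\in\mathbb R^{m+p}$, $\rho_k>0$ and $\varepsilon_k>0$, an *outer iteration* computes $x^k\in\Omega$ such that

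$$\operatorname{dist}\big(0,\nabla L_{\rho_k}(x^k,\bar\lambda^k)+N_\Omega(x^k)\big)\le\varepsilon_k \tag{3}$$

and defines

$$\lambda^{k+1}=P_\Lambda\big(\bar\lambda^k+\rho_kc(x^k)\big),\qquad r^k=(\lambda^{k+1}-\bar\lambda^k)/\rho_k. \tag{4}$$

The goal is a pair $(x,\lambda)\in\Omega\times\Lambda$ with

$$\|V(x,\lambda)\|\le\varepsilon_{\rm feas},\qquad \operatorname{dist}\big(0,\nabla L(x,\lambda)+N_\Omega(x)\big)\le\varepsilon_{\rm opt}, \tag{5}$$

where the components of $V(x,\lambda)$ are the numbers $h_i(x)$ and $\min\{-g_i(x),\lambda_{m+i}\}$. Condition (5) implies the feasibility, complementarity and projected gradient tests of Algencan [3, 7]. When both tolerances equal $\varepsilon$, we speak of an $\varepsilon$-KKT point.

Large penalty parameters produce feasibility quickly, but they make (3) expensive. Birgin and Martínez [7] observed that Algencan may stall at a good feasible point for this reason. They allowed $\rho_k$ to decrease, proved that the convergence theory survives, and reported better numerical results. Their work leaves open whether decreasing the penalty parameter yields a provably faster method.

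For convex problems, first-order Augmented Lagrangian methods are known to reach $\varepsilon$-KKT points with order $\varepsilon^{-1}$ steps, up to logarithms [14, 17]. Optimal bounds for linear constraints are given in [21]. To our knowledge, all bounds of this order assume that a Lagrange multiplier exists, and they grow polynomially with its norm. Without multipliers, the penalty approach gives order $\varepsilon^{-3/2}$ (see [18] and Section 3.1). Level-set methods [5] avoid multipliers, but they control the objective value and the infeasibility instead of (5). We obtain (5) with order $\varepsilon^{-1}$ steps, up to logarithms, with no assumption on multipliers. If $f$ and $g$ are affine, the cost is polylogarithmic in $1/\varepsilon_{\rm opt}$, without any error bound condition.

This last property has a consequence for linear programming. The linear rate of restarted primal-dual methods [4] depends on a Hoffman constant of the whole optimality system, and can be arbitrarily poor for a fixed matrix $A$. Even for totally unimodular matrices, the bound in [12] is polynomial in the magnitude of the costs and the right-hand side. Cole, Hertrich, Tao and Végh [9] obtained a first-order method whose dependence on these vectors is logarithmic. Their bound is cubic in a circuit imbalance measure of $(A\mid I)$ and has further polynomial factors in the dimensions. We prove a bound that is linear in

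$$\kappa=\|A\|\,\theta,\qquad \theta=\max_I\ 1/\sigma_{\min}(A_I), \tag{6}$$

where $I$ ranges over the nonempty sets of linearly independent columns. The number $\theta$ is at most $m$ times that imbalance measure, and for full row rank it is the constant $\chi_A$ of [23]. If $A$ is square and nonsingular, $\kappa$ is its condition number. So, up to logarithms, a linear program requires no more matrix-vector products than a worst-case linear system of condition number $\kappa$.

Several ingredients come from earlier work. We use Rockafellar's interpretation of (4) as an inexact proximal step on the dual [20]. Halving $\rho_k$ doubles the dual regularization, and geometrically increasing regularization is a known device for making gradients small [2, 11, 15]. The closest such work is that of Carmon, Jambulapati, O'Carroll and Sidford [8], who use it to extract nearly optimal dual solutions from a primal solver. The repeated cycles resemble $\varepsilon$-scaling and double scaling for network problems [1, 6]. Our contribution is to show that, along a decreasing sequence of penalty parameters, tolerances *proportional to $\rho_k$* preserve feasibility, and to derive the complexity bounds that follow.

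Section 2 describes two algorithms and proves that they terminate. Section 3 counts inner iterations and compares monotone and nonmonotone penalty parameters. Section 4 contains conclusions.

**Notation.** Norms are Euclidean, or the induced operator norms. The projection onto a closed convex set $S$ is $P_S$, and its normal cone is $N_S$. Gradients of $L$ and $L_\rho$ are taken with respect to $x$. We set $G=\max_\Omega\|\nabla f\|$. The infimum of the norms of the Lagrange multipliers of (1) is $R$, with $R=\infty$ if there are none. Finally,

$$B=\min\Big\{R,\frac{GD}{\varepsilon_{\rm feas}}\Big\},\qquad \Gamma=\frac{B\,\varepsilon_{\rm feas}}{D\,\varepsilon_{\rm opt}}\le\frac{G}{\varepsilon_{\rm opt}},\qquad K=2+\log_2\max\{1,\Gamma\}. \tag{7}$$

## 2 Algorithms

The first algorithm increases the penalty parameter until the iterate is nearly feasible, and then decreases it until the iterate is nearly stationary. It uses neither $R$ nor $G$. The second algorithm calls the first one repeatedly.

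**Algorithm 2.1**

Let $\varepsilon_{\rm feas}>0$, $\varepsilon_{\rm opt}>0$ and $\sigma\in\{0,1\}$ be given. Define $\eta=\varepsilon_{\rm feas}/40$ and $\rho_0=D\varepsilon_{\rm opt}/\eta^2$. Initialize $k\leftarrow0$.

**Step 1.** Perform an outer iteration with $\bar\lambda^k=0$ and $\varepsilon_k=\rho_k\eta^2/D$.

**Step 2.** If $\|r^k\|\le\varepsilon_{\rm feas}/2$, define $J=k$ and $v=\sigma r^k$, and go to Step 3. Otherwise, if $\|\nabla f(x^k)\|\le\varepsilon_k$, define $J=k$ and stop, declaring infeasibility. In the remaining case, set $\rho_{k+1}=2\rho_k$ and $k\leftarrow k+1$, and go to Step 1.

**Step 3.** If $\varepsilon_k\le\varepsilon_{\rm opt}$, stop and return $(x^k,\lambda^{k+1})$.

**Step 4.** Set $\rho_{k+1}=\rho_k/2$ and $k\leftarrow k+1$. Perform an outer iteration with

$$\bar\lambda^k=\lambda^k-\rho_kv,\qquad \varepsilon_k=\frac{\rho_k\eta^2}{JD}, \tag{8}$$

and go to Step 3.

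**Remark.** Since $\varepsilon_0=\varepsilon_{\rm opt}$, Step 4 is reached only if $J\ge1$. With $\sigma=0$, it uses the classical multiplier update. With $\sigma=1$, it uses the classical update for the shifted constraints $c(x)-v$, which will also give a bound on the objective value. All iterations but the last may be incomplete in the sense of [7]. What is required from the solver is only a residual of $\eta^2/(KD)$ for the scaled function $L_{\rho_k}/\rho_k$.

We begin with an elementary inequality. It is the reason why the errors of successive iterations accumulate only through their squares.

**Lemma 2.1.** *If $(s'-s)^T(s'+e)\le0$, then $\|s'\|^2\le\|s\|^2+\|e\|^2$.*

*Proof.* We have
$$\|s'\|^2-\|s\|^2+\|s'-s\|^2=2(s'-s)^Ts'\le-2(s'-s)^Te\le\|s'-s\|^2+\|e\|^2.\qquad\square$$

Next we compare each outer iteration with an exact proximal step, as in [20]. The dual function $d(\mu)=\min_{x\in\Omega}L(x,\mu)$ is finite and concave. Define

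$$\pi^k=\operatorname*{argmax}_{\mu\in\Lambda}\Big\{d(\mu)-\frac{\|\mu-\bar\lambda^k\|^2}{2\rho_k}\Big\},\qquad s^k=\frac{\pi^k-\bar\lambda^k}{\rho_k}.$$

The optimality condition of this problem is

$$d(\mu)\le d(\pi^k)+(s^k)^T(\mu-\pi^k)\quad\text{for all }\mu\in\Lambda. \tag{9}$$

Adding two such inequalities gives

$$(s^j-s^k)^T(\pi^j-\pi^k)\le0\quad\text{for all }j,k. \tag{10}$$

**Lemma 2.2.** *At every outer iteration, $\nabla L_{\rho_k}(x^k,\bar\lambda^k)=\nabla L(x^k,\lambda^{k+1})$, and*

$$\|V(x^k,\lambda^{k+1})\|\le\|r^k\|, \tag{11}$$

$$f(x^k)+(\lambda^{k+1})^Tr^k\le d(\lambda^{k+1})+D\varepsilon_k, \tag{12}$$

$$\|r^k-s^k\|^2\le D\varepsilon_k/\rho_k. \tag{13}$$

*Proof.* The gradient identity follows by differentiating (2). We omit the index $k$ and write $\lambda=\lambda^{k+1}$. By (4), $r_i=c_i(x)$ if $i\le m$ or $\lambda_i>0$. For the other indices, $\lambda_i=0$ and $c_i(x)\le r_i$. This proves (11), component by component. It also shows that $\lambda^Tc(x)=\lambda^Tr$ and that $\mu^Tc(x)\le\mu^Tr$ for all $\mu\in\Lambda$.

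Since $L(\cdot,\lambda)$ is convex, (3) gives $L(z,\lambda)\ge L(x,\lambda)-D\varepsilon$ for all $z\in\Omega$. This is (12). Using (12) and then (9),

$$d(\pi)\le f(x)+\pi^Tr\le d(\lambda)+D\varepsilon+(\pi-\lambda)^Tr\le d(\pi)+D\varepsilon+(\pi-\lambda)^T(r-s).$$

As $\pi-\lambda=\rho(s-r)$, we obtain (13). $\square$

We can now prove termination. The result holds for any solver that satisfies (3).

**Theorem 2.1.** *Algorithm 2.1, applied to the convex problem (1), stops after at most $2J+1$ outer iterations, where $J\le K-1$. Moreover:*

1. *If it declares infeasibility, then (1) has no feasible point.*
2. *Otherwise, the returned pair $(x,\lambda)$ satisfies (5).*
3. *If $\sigma=1$, the returned pair also satisfies $f(x)\le d(\lambda)+D\varepsilon_{\rm opt}$. In particular, $f(x)\le f(z)+D\varepsilon_{\rm opt}$ for every feasible $z$.*
4. *At every iteration, $\varepsilon_k>\varepsilon_{\rm opt}/2$ and $\|\bar\lambda^k\|\le5000B$.*

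*Proof.* Consider first the iterations performed at Step 1. There, $r^k=P_\Lambda(c(x^k))$, $\lambda^{k+1}=\rho_kr^k$ and $\pi^k=\rho_ks^k$. By (13), $\|r^k-s^k\|\le\eta$.

Suppose that $\rho_k$ is doubled. Then $\|s^k\|>19\eta$ and $\rho_k\eta^2<GD$. Any Lagrange multiplier $\lambda^*$ maximizes $d$ on $\Lambda$, so (9) gives $(s^k)^T(\lambda^*-\pi^k)\ge0$. Hence $\rho_k\|s^k\|\le R$, and

$$\rho_k\eta^2\le\min\{GD,\,R\eta/19\}\le B\varepsilon_{\rm feas}.$$

Therefore $J$ is finite and, if $J\ge1$,

$$2^{J-1}\le\Gamma,\qquad \rho_J\le80B/\eta. \tag{14}$$

In all cases, $J\le K-1$.

If infeasibility is declared, then
$$\operatorname{dist}\Big(0,\ \rho_J\sum_i r^J_i\nabla c_i(x^J)+N_\Omega(x^J)\Big)\le2\varepsilon_J.$$
The function $(r^J)^Tc$ is convex, so every $z\in\Omega$ satisfies

$$(r^J)^Tc(z)\ge\|r^J\|^2-2D\varepsilon_J/\rho_J>400\eta^2-2\eta^2>0.$$

A feasible point would make the left-hand side nonpositive. This proves item 1.

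Assume now that Step 3 is reached. If $J=0$, items 2 and 3 follow from Lemma 2.2, because $(\lambda^1)^Tr^0\ge0$. Item 4 is immediate whenever Step 4 is not executed. So let $J\ge1$.

At Step 4 we have $\varepsilon_{J+i}=2^{J-i}\varepsilon_{\rm opt}/J$. Thus the algorithm stops at an index $N\le2J$. Since $\varepsilon_{J+1}\ge\varepsilon_{\rm opt}$, all tolerances exceed $\varepsilon_{\rm opt}/2$.

For $J\le k<N$, we have $\lambda^{k+1}-\pi^k=\rho_k(r^k-s^k)$. By (8) and $\rho_k=2\rho_{k+1}$,

$$\pi^{k+1}-\pi^k=\rho_{k+1}\big[(s^{k+1}-v)+2(r^k-s^k)\big].$$

Then (10) and Lemma 2.1 yield

$$\|s^{k+1}-v\|^2\le\|s^k-v\|^2+4\|r^k-s^k\|^2. \tag{15}$$

By (13), $\|r^k-s^k\|^2$ is at most $\eta^2$ for $k=J$ and at most $\eta^2/J$ for $k>J$. Summing (15),

$$\|s^k-v\|^2\le\|s^J-v\|^2+8\eta^2,\qquad J\le k\le N.$$

If $\sigma=0$, then $\|s^J\|\le21\eta$, so $\|s^k\|\le22\eta$ and $\|r^k\|\le23\eta$. If $\sigma=1$, then $\|s^J-v\|\le\eta$, so

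$$\|r^k-v\|\le4\eta,\qquad J\le k\le N. \tag{16}$$

In both cases $\|r^N\|\le24\eta<\varepsilon_{\rm feas}$, and item 2 follows from Lemma 2.2.

By (4) and (8),

$$\lambda^{k+1}=\rho_Jr^J+\sum_{j=J+1}^k\rho_j(r^j-v),\qquad\text{where }\sum_{j>J}\rho_j\le\rho_J. \tag{17}$$

Hence $\|\bar\lambda^k\|\le(20+23+10)\eta\rho_J$. Together with (14), this proves item 4.

It remains to prove item 3. By (10), $(s^J-s^{J-1})^T(2s^J-s^{J-1})\le0$. The Cauchy-Schwarz inequality then gives

$$\big(\|s^J\|-\|s^{J-1}\|\big)\big(2\|s^J\|-\|s^{J-1}\|\big)\le0.$$

Thus $\|s^J\|\ge\|s^{J-1}\|/2>9.5\eta$, and $\|v\|>8\eta$. By (16) and (17), we can write $\lambda^{N+1}=\rho_J(v+w)$ and $r^N=v+w'$ with $\|w\|,\|w'\|\le4\eta$. Consequently,

$$\frac{(\lambda^{N+1})^Tr^N}{\rho_J}=\Big\|v+\frac{w+w'}2\Big\|^2-\Big\|\frac{w-w'}2\Big\|^2\ge0.$$

Item 3 now follows from (12) and weak duality. $\square$

For the second algorithm, consider the problem

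$$\text{Minimize } f(x)=\sum_{i=1}^nf_i(x_i)\ \text{ subject to }\ Ax=b,\ x\in\Omega=\{x\mid\ell\le x\le u\}. \tag{18}$$

We assume that it is feasible, that the bounds are finite, that $A\neq0$, and that each $f_i$ is convex and continuously differentiable. Linear programs are the main example.

The next lemma is a Euclidean form of the classical proximity theorems [10, 13]. Its constant, defined in (6), does not depend on $f$.

**Lemma 2.3.** *Suppose that $x$ solves (18) with right-hand side $Ax$, and let $b'\in A\Omega$. Then (18) with right-hand side $b'$ has a solution $y$ such that $\|y-x\|\le\theta\|b'-Ax\|$.*

*Proof.* Let $y$ be the solution for $b'$ that is closest to $x$, and put $w=y-x$. Consider the polyhedron

$$Q=\{z\mid Az=Aw,\ \ z_iw_i\ge0\text{ for all }i,\ \ z_i=0\text{ if }w_i=0\}.$$

Suppose that $Q$ has a recession direction $z\ne0$. Then $Az=0$, and we may scale $z$ so that $|z_i|\le|w_i|$ for all $i$. The $i$-th coordinates of $x+z$ and $y-z$ lie between $x_i$ and $y_i$. Hence both points belong to $\Omega$, and the convexity of each $f_i$ gives

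$$f(x+z)+f(y-z)\le f(x)+f(y).$$

Since $f(x+z)\ge f(x)$, the point $y-z$ is a solution for $b'$ that is closer to $x$, a contradiction.

Therefore $Q$ is a polytope. Each vertex of $Q$ is supported on linearly independent columns, so its norm is at most $\theta\|Aw\|$. The same bound holds for $w\in Q$. $\square$

Algorithm 2.2 halves the infeasibility in each cycle and restricts the next cycle to a proportionally smaller ball. The constant $\theta$ is estimated along the way.

**Algorithm 2.2**

Let $z^0$ minimize $f$ on $\Omega$, and let $\beta_0=\|Az^0-b\|$. If $\beta_0\le\varepsilon_{\rm feas}$, return $(z^0,0)$. Otherwise, define

$$T=\lceil\log_2(\beta_0/\varepsilon_{\rm feas})\rceil,\qquad\delta=\varepsilon_{\rm opt}/(4T),\qquad\beta_t=2^{-t}\beta_0.$$

Initialize $a^0=0$, $\hat\theta\leftarrow1/\|A\|$ and $t\leftarrow0$.

**Step 1.** Set $\Delta=3\hat\theta\beta_t$ and $\Omega_t=\{x\in\Omega\mid\|x-z^t\|\le\Delta\}$. Apply Algorithm 2.1 to

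$$\text{Minimize } f(x)-(a^t)^Tx\ \text{ subject to }\ Ax=b,\ x\in\Omega_t, \tag{19}$$

with $\sigma=0$, diameter bound $2\Delta$, feasibility tolerance $\beta_{t+1}$ and optimality tolerance $\delta$.

**Step 2.** If a pair $(x,\lambda)$ was returned, let $e$ be the element of smallest norm of $\nabla f(x)-a^t+A^T\lambda+N_\Omega(x)$. If no pair was returned, or if $\|e\|>4\delta$, double $\hat\theta$ and go to Step 1.

**Step 3.** Set $z^{t+1}=x$, $a^{t+1}=a^t+e$ and $t\leftarrow t+1$. If $t=T$, return $(x,\lambda)$. Otherwise, go to Step 1.

**Theorem 2.2.** *Algorithm 2.2, applied to the feasible problem (18), keeps $\hat\theta\le2\theta$ and returns a pair $(x,\lambda)$ that satisfies (5). The point $x$ lies within distance $\theta\varepsilon_{\rm feas}$ of a feasible point whose objective value exceeds the optimal one by at most $D\varepsilon_{\rm opt}$.*

*Proof.* Write $F_t(x)=f(x)-(a^t)^Tx$. At Step 3 we have $0\in\nabla F_{t+1}(x)+A^T\lambda+N_\Omega(x)$. By induction and Theorem 2.1,

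$$z^t\text{ minimizes }F_t\text{ on }\{z\in\Omega\mid Az=Az^t\},\qquad\|Az^t-b\|\le\beta_t,\qquad\|a^t\|\le4t\delta. \tag{20}$$

We claim that $\hat\theta$ is not doubled when $\hat\theta\ge\theta$. By (20) and Lemma 2.3, applied to $F_t$, problem (19) is feasible. So Algorithm 2.1 returns a pair $(x,\lambda)$. The center of the ball belongs to $\Omega$, so the normal cone to $\Omega_t$ is the sum of the normal cones to $\Omega$ and to the ball. Thus there are $\nu\in N_\Omega(x)$ and $\omega\ge0$ such that

$$\|\nabla F_t(x)+A^T\lambda+\nu+\omega(x-z^t)\|\le\delta, \tag{21}$$

where $\omega=0$ unless $\|x-z^t\|=\Delta$. If $\omega=0$, then $\|e\|\le\delta$.

Suppose that $\omega>0$. By Lemma 2.3, some minimizer $y$ of $F_t$ on $\{z\in\Omega\mid Az=Ax\}$ satisfies

$$\|y-z^t\|\le\theta(\beta_t+\beta_{t+1})\le\Delta/2.$$

We have $\nabla F_t(x)^T(x-y)\ge F_t(x)-F_t(y)\ge0$, $A(x-y)=0$ and $\nu^T(x-y)\ge0$. Multiplying the vector in (21) by $x-y$, we obtain

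$$\omega\Delta^2/2\le\omega(x-z^t)^T(x-y)\le\delta\|x-y\|\le3\delta\Delta/2.$$

Hence $\omega\Delta\le3\delta$ and $\|e\|\le4\delta$, which proves the claim.

Initially $\hat\theta\le\theta$, so $\hat\theta\le2\theta$ throughout and the algorithm terminates. Condition (5) follows from $\beta_T\le\varepsilon_{\rm feas}$ and $\|a^T\|\le\varepsilon_{\rm opt}$. Finally, Lemma 2.3 gives a minimizer $y$ of $F_T$ on the feasible set of (18) with $\|y-x\|\le\theta\varepsilon_{\rm feas}$. For every feasible $z$,

$$f(y)-f(z)\le(a^T)^T(y-z)\le D\varepsilon_{\rm opt}.$$

If the algorithm returns $(z^0,0)$, the same argument applies with $T=0$. $\square$

## 3 Complexity

Let $\varphi_1$ and $\varphi_2$ be convex and continuously differentiable. A *basic step* for $\varphi=\varphi_1+\varphi_2$ consists of one evaluation of $\nabla\varphi_1$ and one minimization over $\Omega$ of a function of the form $\varphi_2+\frac\alpha2\|\cdot-y\|^2$. When $\varphi_2$ is zero or linear, this minimization is a projection onto $\Omega$.

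We use the standard bound for the accelerated proximal gradient method with iterates in $\Omega$ [22]. If $\nabla\varphi_1$ is $\mathcal L$-Lipschitz on $\Omega$ and $y$ minimizes $\varphi$ on $\Omega$, then $N$ basic steps from $z\in\Omega$ produce $z'\in\Omega$ with

$$\varphi(z')-\varphi(y)\le2\mathcal L\|z-y\|^2/N^2. \tag{22}$$

The corresponding bound for the stationarity residual is known [15, 16]. We include a proof, since it follows quickly from Lemma 2.1 and requires smoothness only on $\Omega$. The constants in $O(\cdot)$ are absolute in all numbered statements of this section.

**Lemma 3.1.** *If $\nabla\varphi_1$ is $\mathcal L$-Lipschitz on $\Omega$, a point $x\in\Omega$ with $\operatorname{dist}(0,\nabla\varphi(x)+N_\Omega(x))\le\varepsilon$ can be computed with $O(1+\sqrt{\mathcal LD/\varepsilon})$ basic steps.*

*Proof.* Let $\alpha_j=16^j\varepsilon/(8D)$, let $S\ge0$ be the first index with $\alpha_S\ge\mathcal L$, and choose $z^0\in\Omega$. Given $z^j$, let $y^j$ minimize $\varphi+\frac{\alpha_j}2\|\cdot-z^j\|^2$ on $\Omega$. Then

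$$q^j:=\alpha_j(z^j-y^j)\in\nabla\varphi(y^j)+N_\Omega(y^j).$$

For $j<S$, strong convexity and (22) show that $\lceil2^{j+5}\sqrt{8\mathcal L/\alpha_j}\,\rceil$ basic steps produce $z^{j+1}\in\Omega$ with

$$\|z^{j+1}-y^j\|\le2^{-j-5}\|z^j-y^j\|.$$

These step counts add up to $O(\sqrt{\mathcal L/\alpha_0})$. By monotonicity, $(q^{j+1}-q^j)^T(y^{j+1}-y^j)\ge0$, that is,

$$(q^{j+1}-q^j)^T\big(q^{j+1}-\alpha_{j+1}(z^{j+1}-y^j)\big)\le0.$$

Lemma 2.1 gives $\|q^{j+1}\|^2\le(1+4^{-j-1})\|q^j\|^2$. Hence $\|q^S\|\le2\|q^0\|\le\varepsilon/4$.

Now drop the index $S$, and let $\Pi(w)$ minimize $\varphi_2+\frac\alpha2\|\cdot-w\|^2$ on $\Omega$. Define $x=\Pi(z-\nabla\varphi_1(z)/\alpha)$. Since $y=\Pi(z-\nabla\varphi_1(y)/\alpha)$ and $\Pi$ is nonexpansive, $\|x-y\|\le\|z-y\|$. Thus $\|x-z\|\le2\|q\|/\alpha$. The vector

$$\alpha(z-x)+\nabla\varphi_1(x)-\nabla\varphi_1(z)$$

belongs to $\nabla\varphi(x)+N_\Omega(x)$, and its norm is at most $2\alpha\|x-z\|\le\varepsilon$. $\square$

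### 3.1 Convex programming

Assume that $\nabla f$ and the Jacobian $\nabla c$ are Lipschitz on $\Omega$, with constants $L_f$ and $L_c$. Let $M$ and $C$ be upper bounds for $\|\nabla c\|$ and $\|P_\Lambda(c)\|$ on $\Omega$, and put $H=\sqrt{M^2+CL_c}$. These constants are available to the inner solver.

**Theorem 3.1.** *Suppose that the subproblems of Algorithm 2.1 are solved by Lemma 3.1 with $\varphi_2=0$. Then the total number of basic steps is*

$$O\left(K+K^{3/2}\,\frac{HD}{\varepsilon_{\rm feas}}+\sqrt{\frac{(L_f+BL_c)D}{\varepsilon_{\rm opt}}}\right). \tag{23}$$

*With $\varphi_2=f$, the same bound holds with $L_f$ replaced by zero, and $\nabla f$ need not be Lipschitz.*

*Proof.* The penalty term in (2) is convex, and its gradient is $\nabla c(x)P_\Lambda(\bar\lambda^k+\rho_kc(x))$. On $\Omega$, the second factor is $\rho_kM$-Lipschitz and has norm at most $\|\bar\lambda^k\|+\rho_kC$. By item 4 of Theorem 2.1, Lemma 3.1 applies with

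$$\mathcal L=L_f+L_c\|\bar\lambda^k\|+\rho_kH^2\le L_f+5000BL_c+\rho_kH^2.$$

The term $L_f$ is absent if $\varphi_2=f$. Since $\rho_k/\varepsilon_k\le KD/\eta^2$, iteration $k$ costs

$$O\left(1+\sqrt K\,\frac{HD}{\eta}+\sqrt{\frac{(L_f+BL_c)D}{\varepsilon_k}}\right).$$

There are at most $2K$ iterations. In each of the two phases, the tolerances form a geometric sequence bounded below by $\varepsilon_{\rm opt}/2$. Summation gives (23). $\square$

For a fixed problem, (23) has three consequences.

- If both tolerances equal $\varepsilon$, then $B\le GD/\varepsilon$, and the cost is $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ without any constraint qualification.
- If, in addition, multipliers exist, the cost is $O(\varepsilon^{-1})$. Their norm enters the leading term only through $K\le2+\log_2\max\{1,R/D\}$.
- If $f$ and $g$ are affine, the last term of (23) vanishes, so $\varepsilon_{\rm opt}$ appears only inside a logarithm.

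For comparison, one may solve a single subproblem, with $\rho$ of order $B/\varepsilon_{\rm feas}$, to the final tolerance. Lemma 3.1 then gives the term $\sqrt\Gamma\,HD/\varepsilon_{\rm feas}$, which has order $\varepsilon^{-3/2}$ when $R=\infty$. Decreasing the penalty parameter replaces $\sqrt\Gamma$ by a power of $\log\Gamma$.

The factor $1/\varepsilon_{\rm feas}$ cannot be improved. Nemirovsky [19] considered consistent systems $Ax=b$ with $\|A\|\le M$ and a solution in a given ball of diameter $D$. In sufficiently large dimension, no deterministic method that uses $N$ products with $A$ and $A^T$ can guarantee a residual smaller than a constant times $MD/N$.

Compactness of $\Omega$ is also essential. If $\Omega=\mathbb R^n$, $f$ is linear and the constraints are $Ax=b$, then (5) requires solving $A^T\lambda=-\nabla f$. The same lower bound then gives a cost of order $MR/\varepsilon_{\rm opt}$.

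### 3.2 Linear and separable programming

In Algorithm 2.2, the ratio between the diameter and the feasibility tolerance stays bounded. This turns (23) into a polylogarithmic bound.

**Theorem 3.2.** *Suppose that (18) is feasible, that $\beta_0>\varepsilon_{\rm feas}$, and that the subproblems in Algorithm 2.2 are solved by Lemma 3.1 with $\varphi_2$ equal to the objective of (19). Then the total number of basic steps is*

$$O\left(\kappa\,T\,\log^{3/2}\Big(4T\Big(1+\frac G{\varepsilon_{\rm opt}}\Big)\Big)\right),\qquad\text{where }\ T\le\Big\lceil\log_2\frac{\|A\|D}{\varepsilon_{\rm feas}}\Big\rceil. \tag{24}$$

*If $f$ is linear, a basic step consists of one product with $A$, one product with $A^T$, and $O(n\log n)$ further operations.*

*Proof.* Feasibility gives $\beta_0\le\|A\|D$, which bounds $T$. By (20), the gradient of the objective of (19) has norm at most $G+\varepsilon_{\rm opt}$. So, by (7), every call to Algorithm 2.1 has

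$$K\le\bar K:=2+\log_2\big(4T(1+G/\varepsilon_{\rm opt})\big).$$

In such a call, $L_c=0$, $H=\|A\|$ and $2\Delta/\beta_{t+1}=12\hat\theta$. Since $\|A\|\hat\theta\ge1$, Theorem 3.1 bounds its cost by $O(\bar K^{3/2}\|A\|\hat\theta)$.

By Theorem 2.2, each of the $T$ accepted calls costs $O(\bar K^{3/2}\kappa)$. Every rejected call doubles $\hat\theta$, so together the rejected calls also cost $O(\bar K^{3/2}\kappa)$. This proves (24).

If $f$ is linear, the minimization in a basic step is the projection of a point $y$ onto $\Omega_t$. Introducing a multiplier for the ball shows that this projection is $P_\Omega(z^t+\xi(y-z^t))$, where $\xi$ is the largest number in $(0,1]$ for which this point lies in the ball. Its squared distance to $z^t$ is a nondecreasing piecewise linear function of $\xi^2$ with at most $n$ breakpoints. Hence $\xi$ is found by sorting them. $\square$

No uniqueness, nondegeneracy or interior point is assumed in Theorem 3.2. For nonlinear $f$, no curvature condition is needed either, but each basic step solves a separable problem with bounds and one ball constraint.

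If $A$ is totally unimodular, the inverse of each nonsingular square submatrix has entries in $\{0,\pm1\}$, so $\kappa\le m\|A\|$. In general, the linear dependence on $\kappa$ is optimal among dimension-free bounds. Indeed, (18) includes nonsingular linear systems of condition number $\kappa$, for which deterministic methods need order $\kappa$ products in the worst case [19].

### 3.3 Monotone and nonmonotone penalty parameters

We now show that the decreasing phase is necessary, in the cost model used for the upper bounds. Given $\varepsilon_{\rm feas},\varepsilon_{\rm opt}\in(0,1/2]$, put $\gamma=2\varepsilon_{\rm feas}$ and consider

$$\text{Minimize } x_1\ \text{ subject to }\ \gamma x_1=0,\ \ \gamma x_2=0,\ \ x_3=0,\ \ x\in[-1,1]^3. \tag{25}$$

We allow any method that performs outer iterations with $\bar\lambda^0=0$ and $\bar\lambda^k\in\{\lambda^k,0\}$. It may choose $\rho_k$ and $\varepsilon_k$ adaptively, while the solver may return any point that satisfies (3). Here $\nabla L_{\rho_k}$ is $\rho_k$-Lipschitz, so, following Lemma 3.1, iteration $k$ is charged

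$$W_k=1+\sqrt{\rho_k/\varepsilon_k}.$$

Algorithm 2.1 with $\sigma=0$ belongs to this class. For every solver, its total charge on (25) is $O(\varepsilon_{\rm feas}^{-1}\log^{3/2}(1/\varepsilon_{\rm opt}))$.

**Theorem 3.3.** *There is a solver for the subproblems of (25), satisfying (3), with the following property. If a method in the class above uses nondecreasing penalty parameters and $(x^N,\lambda^{N+1})$ satisfies (5), then*

$$W:=\sum_{k=0}^NW_k\ge\frac1{6\,\varepsilon_{\rm feas}\,\varepsilon_{\rm opt}^{1/4}}.$$

*Proof.* The subproblems are separable. The solver minimizes exactly in each coordinate, with two exceptions:

(a) If $\gamma(\bar\lambda^k_2+\rho_k\gamma)\le\varepsilon_k/2$, it takes $x^k_2=1$.

(b) If $\varepsilon_k\ge4\varepsilon_{\rm opt}$ and $\rho_k\ge2\varepsilon_{\rm opt}$, it takes $x^k_3=(2\varepsilon_{\rm opt}-\bar\lambda^k_3)/\rho_k$, so that $\lambda^{k+1}_3=2\varepsilon_{\rm opt}$.

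Exact minimization in the second or third coordinate moves a nonnegative multiplier toward zero without changing its sign. By induction, $\lambda_2^k\ge0$ and $0\le\lambda_3^k\le2\varepsilon_{\rm opt}$. So the chosen points belong to $\Omega$. Each exception contributes at most $\varepsilon_k/2$ to the residual, and (3) holds.

By (5), $\|x^N\|_\infty\le1/2$. Thus $x^N$ is interior, and

$$|1+\gamma\lambda_1^{N+1}|\le1/2,\qquad|\lambda_3^{N+1}|\le\varepsilon_{\rm opt}. \tag{26}$$

In particular, (b) did not apply at iteration $N$. So $\varepsilon_N<4\varepsilon_{\rm opt}$ or $\rho_N<2\varepsilon_{\rm opt}$. In both cases,

$$W\ge W_N\ge\tfrac12\sqrt{\rho_N/\varepsilon_{\rm opt}}. \tag{27}$$

Let $k_0\le N$ be the last index with $\bar\lambda^{k_0}=0$, and let $S=\sum_{k=k_0}^N\rho_k$. Since $|\lambda_1^{N+1}|\le\gamma S$, (26) gives $S\ge1/(2\gamma^2)$.

Exception (a) did not apply at iteration $N$ either. So $x_2^N$ is an interior exact minimizer, and

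$$0=\lambda_2^{N+1}=\gamma\sum_{k=k_0}^N\rho_kx_2^k.$$

Let $E$ be the set of indices in $\{k_0,\dots,N\}$ at which (a) did not apply. We have $x_2^k=1$ at the other indices and $x_2^k\ge-1$ on $E$. Hence $\sum_{k\in E}\rho_k\ge S/2$. Moreover, for $k\in E$,

$$\varepsilon_k<2\gamma(\bar\lambda_2^k+\rho_k\gamma)\le2\gamma^2S.$$

Since the penalty parameters are nondecreasing, $\rho_k\le\rho_N$. Therefore,

$$W\ge\sum_{k\in E}\sqrt{\frac{\rho_k}{2\gamma^2S}}\ge\frac{S/2}{\gamma\sqrt{2S\rho_N}}\ge\frac1{4\gamma^2\sqrt{\rho_N}}. \tag{28}$$

Multiplying (27) and (28), we get $W^2\ge1/(32\,\varepsilon_{\rm feas}^2\sqrt{\varepsilon_{\rm opt}})$, which proves the theorem. $\square$

For equal tolerances, the lower bound has order $\varepsilon^{-5/4}$. For fixed $\varepsilon_{\rm feas}$, problem (25) is a fixed linear program. On it, the monotone cost is exponential in the number of digits required for stationarity, whereas the nonmonotone cost is polynomial in that number.

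Theorem 3.3 concerns what can be guaranteed from (3) and the worst-case cost of achieving it. It does not exclude a particular solver that performs better than this guarantee, nor other multiplier updates.

## 4 Conclusions

For convex problems on a compact set, the subproblems with large penalty parameters never need to be solved accurately. They provide feasibility, and stationarity is recovered while the penalty parameter decreases. This gives a nearly optimal first-order complexity for approximate KKT points with no assumption on multipliers. Repeated cycles solve linear programs at a cost that is linear in a condition number of the constraint matrix and polylogarithmic in the remaining data. In the model of Section 3.3, the first of these bounds is out of reach of nondecreasing penalty parameters.

The analysis assumes convexity and exact arithmetic, and we have not tested the algorithms numerically. We do not know whether the powers of the logarithms in (23) and (24) can be reduced.
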